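# Short Proofs for Minimal Power and Diffusion in Optimal Labeling Problems

Claude

*Autonomous unpublished manuscript*

Two results on finite pairwise labeling problems are proved from first principles. For real qualities, a quality function of minimal power in its equivalence class has power equal to the quality of the best relaxed labeling. For problems with at least one labeling of finite quality, diffusion drives the inconsistency to zero. If such a problem is permuted supermodular, the power tends to the best quality geometrically, though with a ratio very close to one.

**Key words:** relaxed labeling, equivalent transformation, diffusion, permuted supermodularity.

## Preface

Schlesinger, Antoniuk and Vodolazskii [1] approach labeling problems through an upper bound called the power. Their Theorem 8 identifies the minimal power with the quality of the best relaxed labeling. It joins the relaxation to the equivalent transformations, and we take it as their main theorem. Their other principal result is that diffusion solves permuted supermodular problems (Theorems 9–11 and the algorithm after them). Both are proved here, and no result of [1] is assumed.

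The proof of Theorem 8 in [1] has six steps and relies on a description of all subgradients of the power, which is stated there without proof. The usual shorter route is to quote linear programming duality [2, 3], which contains the whole difficulty. The proof below is one chain of inequalities. It needs only that a continuous function attains its maximum on a compact set, and the sign of a derivative at that maximum.

The tool is classical. It is the augmented Lagrangian, known in convex programming to be exact at an optimal multiplier [4, 5]. Quadratic penalties have been used to prove linear programming duality [6] and to solve relaxed labeling problems [7], and Section 7 of [1] suggests one for future algorithms. The observation made here is that a single multiplier step, with penalty coefficient one, proves Theorem 8 outright.

The difficult part of the second result is the convergence of diffusion to consistency, which [1] quotes from [8]. The established scheme for such statements [3, 9, 10] has a combinatorial half, which shows that the set of maximal edges stabilizes while the power stays constant. Its topological half bounds the iterates and passes to limit points by continuity. Voráček and Werner [11] gave another proof, for real qualities and a slightly different update. They bound the iterates and construct an energy from the sorted qualities. They also obtain convergence of the iterates themselves, which is not claimed here.

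We keep the stabilization idea and replace the entire topological half with one identity. This also covers edges of quality $-\infty$, which the algorithm of [1] creates as it runs. The last step, from consistency to a good labeling, is already only a few lines long. We repeat it from [1] and claim no simplification of it.

## 1. A small example

Let an object $t$ have two neighbors $u$ and $v$, and let the labels be $0$ and $1$. If $t$ gets the label $k$, the pair $tu$ contributes $k$ and the pair $tv$ contributes $1-k$. Every labeling has quality $1$, but maximizing the two pairs separately gives the bound $2$. The excess arises because the pairs disagree about $t$.

One remedy is to give each label of $t$ the compromise weight $\frac12$. It differs from the weights preferred by the pairs by $\pm\frac12$. Adding these differences to the contributions makes all of them equal to $\frac12$. The bound falls by $1$, which is the sum of the four squared differences.

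Another remedy is to average the two contributions for each label. Again the bound falls by $1$, which is what one pair must give up to agree with the other.

In both cases a disagreement is paid for by a decrease of the bound. Sections 3 and 4 prove this in general for the two remedies.

## 2. Basic concepts

Let $T$ and $K$ be non-empty finite sets of objects and labels. Let $\Im$ be a set of unordered pairs $tu$ of distinct objects, and $N(t)=\{u\mid tu\in\Im\}$. A *vertex* is a pair $(t,k)\in T\times K$. An *edge* of the pair $tu\in\Im$ joins vertices $(t,k)$ and $(u,l)$.

A *quality function* $\theta=(q,g)$ assigns real numbers $q_t(k)$ to vertices and $g_{tu}(k,l)=g_{ut}(l,k)$ to edges. The quality of a *labeling* $x:T\to K$ and the *power* of $\theta$ are

$$G(x)=\sum_{t\in T}q_t(x(t))+\sum_{tu\in\Im}g_{tu}(x(t),x(u)),$$

$$P(\theta)=\sum_{t\in T}\max_k q_t(k)+\sum_{tu\in\Im}\max_{k,l}g_{tu}(k,l).$$

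Clearly $G(x)\le P(\theta)$. Two quality functions are *equivalent* if they give every labeling the same quality.

Let $W$ be the set of arrays $\mu=(\alpha,\beta)$ of non-negative weights $\alpha_t(k)$ and $\beta_{tu}(k,l)=\beta_{ut}(l,k)$ that sum to one on each object and on each pair. This set is convex and compact. The weights on different objects and pairs are chosen independently, so

$$P(\theta)=\max_{\mu\in W}\langle\theta,\mu\rangle. \tag{1}$$

Define a linear map $R$ by

$$(R\mu)_{tu}(k)=\alpha_t(k)-\sum_{l\in K}\beta_{tu}(k,l),\qquad t\in T,\ u\in N(t),\ k\in K.$$

A *relaxed labeling* is an array $\mu\in W$ with $R\mu=0$, and its quality is $\langle\theta,\mu\rangle$. These conditions are equivalent to (9)–(12) of [1]. The indicator of the vertices and edges of a labeling $x$ is a relaxed labeling of quality $G(x)$.

## 3. Minimal power and the best relaxed labeling

**Theorem 1** (Theorem 8 of [1]). Let $\theta$ be a real quality function such that $P(\theta)\le P(\theta')$ for every equivalent $\theta'$. Then $P(\theta)$ is the greatest quality of a relaxed labeling.

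**Proof.** Let $\mu$ maximize the function

$$F(\nu)=\langle\theta,\nu\rangle-\tfrac12\|R\nu\|^2$$

on $W$, and let $\theta'=\theta-R^{\top}R\mu$ be the gradient of $F$ at $\mu$. Thus

$$\langle\theta',\nu\rangle=\langle\theta,\nu\rangle-\langle R\mu,R\nu\rangle\qquad\text{for all }\nu. \tag{2}$$

Indicators of labelings satisfy $R\nu=0$, so $\theta'$ is equivalent to $\theta$.

For each $\nu\in W$, the segment from $\mu$ to $\nu$ lies in $W$. Hence the derivative $\langle\theta',\nu-\mu\rangle$ of $F$ at $\mu$ along it is non-positive. By (1), this says that $P(\theta')=\langle\theta',\mu\rangle$. The hypothesis, (2) and (1) now give

$$P(\theta)\le P(\theta')=\langle\theta,\mu\rangle-\|R\mu\|^2\le P(\theta)-\|R\mu\|^2. \tag{3}$$

Therefore $R\mu=0$ and $\langle\theta,\mu\rangle=P(\theta)$. So $\mu$ is a relaxed labeling of quality $P(\theta)$, and by (1) none is better. ∎

## 4. Diffusion and its convergence to consistency

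From now on $q=0$, as in Sections 4 and 5 of [1]. Objects without neighbors then play no role, and we assume there are none. Edge qualities may be real or $-\infty$. Let $r$ be the largest number of neighbors of an object.

A *diffusion step* at an object $t$ with $d$ neighbors computes

$$c_u(k)=\max_l g_{tu}(k,l),\qquad c(k)=\frac1d\sum_{u\in N(t)}c_u(k),$$

and gives the edges at $t$ the new qualities

$$g'_{tu}(k,l)=g_{tu}(k,l)-c_u(k)+c(k). \tag{4}$$

If $c(k)=-\infty$, the right-hand side is read as $-\infty$. A *sweep* makes one step at every object, in any order. For real qualities a sweep is one pass of the diffusion algorithm of [1].

A step is an equivalent transformation. Indeed, let $x(t)=k$. If $c(k)$ is finite, the increments on the edges of $x$ sum to zero. Otherwise $x$ has quality $-\infty$ both before and after the step.

Put $m_{tu}=\max_{k,l}g_{tu}(k,l)$. When $P(g)$ is finite, the *slack* of an edge $e$ of the pair $tu$ is

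$$s(e)=m_{tu}-g(e)\in[0,+\infty].$$

A set $D$ of edges is *consistent at $t$* if each vertex $(t,k)$ that lies on an edge of $D$ lies on an edge of $D$ in every pair $tu$, $u\in N(t)$. The set is *consistent* if it is consistent at all objects and has an edge in every pair. For real $\varepsilon\ge0$, a function $g$ of finite power is *$\varepsilon$-consistent* if $\{e\mid s(e)\le\varepsilon\}$ contains a consistent set. The least such $\varepsilon$ is the *inconsistency* $\varepsilon(g)$; it is $+\infty$ if there is none.

In [1] a consistent set is only required to be non-empty, which is the same thing when $\Im$ is connected. For a disconnected $\Im$ that requirement must be read componentwise. Otherwise the example of Section 1, together with a separate pair of zero quality, would contradict Theorem 11 of [1].

**Lemma.** Let a step at $t$ turn $g$ into $g'$. Then $P(g')\le P(g)$. Suppose that $P(g')$ is finite, and let $\Delta=P(g)-P(g')$ and $s,s'$ be the slacks for $g,g'$. Then for every real $\varepsilon\ge0$ the set $D'=\{e\mid s'(e)\le\varepsilon\}$ is consistent at $t$ and lies in $\{e\mid s(e)\le r\varepsilon+\Delta\}$.

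**Proof.** By (4), $\max_l g'_{tu}(k,l)=c(k)$ for every $u\in N(t)$. So all pairs at $t$ have the same new maximum $m'=\max_k c(k)$. Since $c_u(k)\le m_{tu}$, we have $dm'\le\sum_u m_{tu}$, that is, $P(g')\le P(g)$.

Let $P(g')$ be finite. The vertex $(t,k)$ lies on an edge of $D'$ in the pair $tu$ exactly when $c(k)\ge m'-\varepsilon$. This condition does not involve $u$, so $D'$ is consistent at $t$.

Edges not at $t$ keep their slack. Let $e\in D'$ join $(t,k)$ and $(u,l)$. Then $g'(e)$ is finite, and hence so are $g(e)$ and all $c_v(k)$. From (4) and $\Delta=\sum_v m_{tv}-dm'$ we get

$$d\,s'(e)+\Delta=d\,\bigl(c_u(k)-g(e)\bigr)+\sum_{v\in N(t)}\bigl(m_{tv}-c_v(k)\bigr). \tag{5}$$

All brackets are non-negative. One copy of the first bracket and the term $v=u$ add up to $s(e)$. Thus $s(e)\le r\varepsilon+\Delta$. ∎

Let $n=|\Im||K|^2$ be the number of edges, $M=n|T|$ the number of steps in $n$ sweeps, and $C=r^M$. The next theorem contains Theorem 9 of [1].

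**Theorem 2.** Let $g^i$ be obtained from $g^0$ by $i$ sweeps. If $P(g^{i+n})$ is finite, then

$$\varepsilon(g^i)\le C\,\bigl(P(g^i)-P(g^{i+n})\bigr). \tag{6}$$

Consequently $\varepsilon(g^i)\to0$ whenever the powers are bounded below, in particular whenever some labeling has finite quality.

**Proof.** Number the steps from $g^i$ to $g^{i+n}$ by $j=1,\dots,M$. Let $\Delta_j$ be the decrease of power at step $j$, let $s_j$ be the slack after it, and let $s_0$ be the slack for $g^i$. Define, going backwards,

$$\varepsilon_M=0,\qquad\varepsilon_{j-1}=r\varepsilon_j+\Delta_j,\qquad D_j=\{e\mid s_j(e)\le\varepsilon_j\}.$$

Each $D_j$ has an edge in every pair, namely one of zero slack. By the lemma,

$$D_0\supseteq D_1\supseteq\dots\supseteq D_M,$$

and for $j\ge1$ the set $D_j$ is consistent at the object of step $j$.

At most $n-1$ of these inclusions are strict, so the set stays the same throughout one of the $n$ sweeps. That set is consistent at every object and lies in $D_0$. Hence

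$$\varepsilon(g^i)\le\varepsilon_0=\sum_{j=1}^M r^{j-1}\Delta_j\le C\sum_{j=1}^M\Delta_j,$$

which is (6). If the non-increasing powers are bounded below, they converge, and the right-hand side of (6) tends to zero. ∎

## 5. Permuted supermodular problems

As in Section 5 of [1], a function $g$ is *permuted supermodular* if each object $t$ has a linear order $\le_t$ on $K$ such that

$$g_{tu}(k',l)+g_{tu}(k,l')\le g_{tu}(k',l')+g_{tu}(k,l) \tag{7}$$

whenever $tu\in\Im$, $k\le_t k'$ and $l\le_u l'$. Ties in the numberings used in [1] may be broken arbitrarily.

Adding to $g_{tu}(k,l)$ a term that depends on $k$ alone, real or $-\infty$, adds the same amount to both sides of (7). So diffusion preserves the property. For real qualities every equivalent function inherits it, which is Theorem 10 of [1]. Indeed, the difference of the two sides of (7) is an alternating sum of the qualities of four labelings that agree outside $t$ and $u$.

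The following proof is that of [1]. The choice of the greatest surviving label goes back to the case $\varepsilon=0$, for which see [2, 12, 13].

**Theorem 3** (Theorem 11 of [1]). If $g$ is permuted supermodular and $\varepsilon$-consistent, then some labeling $x$ has $G(x)\ge P(g)-2\varepsilon|\Im|$.

**Proof.** Take a consistent set $D$ of edges of slack at most $\varepsilon$. Let $x(t)$ be the $\le_t$-greatest label $k$ for which $(t,k)$ lies on an edge of $D$. In each pair $tu$, consistency supplies edges of $D$ with labels $(x(t),l)$ and $(k,x(u))$. Here $k\le_t x(t)$ and $l\le_u x(u)$. By (7) and $g_{tu}(k,l)\le m_{tu}$,

$$2(m_{tu}-\varepsilon)\le g_{tu}(x(t),l)+g_{tu}(k,x(u))\le g_{tu}(x(t),x(u))+m_{tu}.$$

Summation over the pairs gives the claim. ∎

Because (6) is quantitative, it also yields a rate.

**Theorem 4.** Let $g^0$ be permuted supermodular, and let the best quality $G^*$ of a labeling be finite. Then

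$$0\le P(g^i)-G^*\le\Bigl(1-\frac1{2C|\Im|}\Bigr)^{\lfloor i/n\rfloor}\bigl(P(g^0)-G^*\bigr).$$

**Proof.** The numbers $\delta_i=P(g^i)-G^*$ are non-negative and non-increasing. Theorems 3 and 2 give

$$\delta_i\le2|\Im|\,\varepsilon(g^i)\le2C|\Im|\,(\delta_i-\delta_{i+n}).$$

Hence $\delta_{i+n}\le\bigl(1-\frac1{2C|\Im|}\bigr)\delta_i$, and the claim follows by induction. ∎

It remains to find a best labeling when the orders are unknown. To *fix* a vertex $(t,k)$ means to give quality $-\infty$ to all edges at the other vertices of $t$. This adds terms that depend on one label only, so it preserves (7).

Put $\eta=1/(4|\Im|)$. To test $\eta$-consistency, start from the edges of slack at most $\eta$, delete edges that violate consistency at an object for as long as possible, and see whether every pair retains an edge. The algorithm is as follows.

1. *Make sweeps until the function is $\eta$-consistent. Let $b$ be the greatest integer not exceeding its power.*
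2. *For each object $t$ in turn, try its labels one by one. To try $k$, fix $(t,k)$ in a copy of the current function and make sweeps. Reject $k$ once the power is below $b$. Accept $k$ once the copy is $\eta$-consistent with power at least $b$.*
3. *On acceptance, put $x(t)=k$, make the copy the current function and pass to the next object. If all labels of an object are rejected, report failure. After the last object, return $x$.*

This is the algorithm of [1] with two small changes. A trial ends as soon as the power falls below $b$. Also, the acceptance test is non-strict, since the strict inequality printed in [1] would reject every label for $g=0$.

**Theorem 5.** Let $g$ take values in $\mathbb Z\cup\{-\infty\}$, and let some labeling have finite quality. Then the algorithm stops, and any labeling it returns is optimal. If $g$ is permuted supermodular, it returns a labeling.

**Proof.** Item 1 ends by Theorem 2. So does each trial, because its powers are bounded below by $b$ unless it ends in rejection. The best quality $G^*$ is an integer, so $G^*\le b$.

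The current function gives the original quality to labelings through all fixed vertices, and $-\infty$ to the others. When all objects are fixed, only the edges of $x$ can be finite. Then $G(x)$ equals the power, which is at least $b$, so $x$ is optimal.

Let $g$ be permuted supermodular. Before an object $t$ is treated, the current function is permuted supermodular, is $\eta$-consistent and has power at least $b$. By Theorem 3 it gives some labeling $y$ a quality of at least $b-\frac12$, and hence at least $b$ by integrality. In the trial of the label $y(t)$ the power never falls below this quality. So not all labels of $t$ are rejected. ∎

## 6. Concluding remarks: what has become simpler?

Both arguments bound a disagreement by a decrease of power. In (3) the disagreement is $\|R\mu\|^2$. This removes the need for subgradients, sets of maximal edges, separation theorems and linear programming duality, and the penalty coefficient never has to grow. In (6) the disagreement is $\varepsilon(g)$. This removes the need for bounded iterates, continuity, limit points and any energy other than the power itself.

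The constant $C$ is in general exponential in the size of the problem, so Theorems 2, 4 and 5 give no polynomial bound on the running time. The question raised in [1], of a practically good algorithm for all relaxed labeling problems, is not addressed here.

---

1. *Schlesinger M.I., Antoniuk K.V., Vodolazskii E.V.* Optimal labelling problems, their relaxation and equivalent transformations // Upravlyayushchie Sistemy i Mashiny. – 2011.
2. *Werner T.* A linear programming approach to max-sum problem: a review // IEEE Trans. Pattern Analysis and Machine Intelligence. – 2007. – **29**, N 7. – P. 1165–1179.
3. *Savchynskyy B.* Discrete graphical models – an optimization perspective // Foundations and Trends in Computer Graphics and Vision. – 2019. – arXiv:2001.09017.
4. *Hestenes M.R.* Multiplier and gradient methods // J. Optimization Theory and Applications. – 1969. – **4**. – P. 303–320.
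5. *Rockafellar R.T.* A dual approach to solving nonlinear programming problems by unconstrained optimization // Mathematical Programming. – 1973. – **5**. – P. 354–373.
6. *Korman J., McCann R.J., Seis C.* An elementary approach to linear programming duality with application to capacity constrained transport // J. Convex Analysis. – 2015. – **22**, N 3. – P. 797–808.
7. *Meshi O., Mahdavi M., Schwing A.G.* Smooth and strong: MAP inference with linear convergence // Advances in Neural Information Processing Systems 28. – 2015.
8. *Schlesinger M.I., Antoniuk K.V.* Diffusion algorithms and structural recognition optimization problems // Cybernetics and Systems Analysis. – 2011. – **47**. – P. 175–192.
9. *Kolmogorov V.* Convergent tree-reweighted message passing for energy minimization // IEEE Trans. Pattern Analysis and Machine Intelligence. – 2006. – **28**, N 10. – P. 1568–1583.
10. *Werner T., Průša D.* Relative interior rule in block-coordinate minimization. – 2019. – arXiv:1910.09488.
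11. *Voráček V., Werner T.* Convergence of some convex message passing algorithms to a fixed point // Proc. 41st Intern. Conf. on Machine Learning, PMLR 235. – 2024. – arXiv:2403.07004.
12. *Schlesinger M.I., Flach B.* Some solvable subclasses of structural recognition problems // Czech Pattern Recognition Workshop. – 2000. – P. 55–62.
13. *Cooper M.C., de Givry S., Sánchez M., Schiex T., Zytnicki M., Werner T.* Soft arc consistency revisited // Artificial Intelligence. – 2010. – **174**, N 7–8. – P. 449–478.
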